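# Tower Separation between SiLU Deep Equilibrium Models and Exp-Log Feedforward Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) defines its features by an equation, whereas a feedforward neural network (FNN) defines them by a formula. The separations of Wu et al. between the two restrict the depth of the FNN and disappear without that restriction. We prove a separation for DEQs with the SiLU activation that restricts neither the depth nor the weights of the competitor. The competitor may be any explicit network built from affine maps, products, exponentials, logarithms and thresholds, which includes ReLU, tanh and SiLU networks. We show that:

(1) There is a globally convergent DEQ of width $O(m)$ with bounded integer weights that no such network approximates to a fixed constant error, unless its size exceeds a tower of $m$ exponentials.

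(2) A DEQ of constant width with bounded real weights draws an edge of any small thickness $\delta$ along a fixed analytic curve. Explicit networks need $(\log\log(1/\delta))^{\Omega(1)}$ gates for this edge, and $O(\log\log(1/\delta))$ gates suffice.

The error is measured in $L^\infty$ or under a distribution concentrated near the edge. The results concern model size and not solver time. They do not cover ReLU-DEQs, or competitors with periodic activations or the exact GELU.

## 1 Introduction

A DEQ [1] repeats one layer indefinitely and reads its prediction from the limit. Every FNN can be written as a DEQ with the same neurons, so the implicit model is at least as compact as the explicit one. The basic question about its expressive power is whether it can be much more compact.

Wu, Zhang, Fang and Lin [4] gave two separations for ReLU networks. The first uses a saw-tooth function against FNNs of sublinear depth. The second uses a steep function against FNNs of bounded depth whose width and weights are not exponentially large. Both targets have small FNNs once the depth is free: the saw-tooth DEQ has a strictly triangular weight matrix, and a slope of $2^d$ can be produced by $d$ doubling layers. These results leave open whether an equilibrium can do something that additional depth cannot.

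We show that for the SiLU activation it can, by a margin that no fixed number of exponentials bounds. Following [4], we use a steep target. We place the steep part along a curve that has no closed form, so that neither depth nor large weights let an explicit network locate it cheaply. Our results are as follows.

1. We construct a SiLU-DEQ of width $O(m)$ with bounded integer weights, whose iteration converges from every initial state for every input in $[0,1]^2$. Every exp-log network with at most $\operatorname{tow}(m)$ gates has error at least $2/5$ with probability at least $9/20$ under a suitable input distribution (Theorem 1).
2. We determine, up to a polynomial, the size that exp-log networks with arbitrary real weights need to resolve this curve to precision $\delta$. Unrolling Newton's method is optimal in this sense (Theorem 2).

To our knowledge, this is the first superpolynomial separation of DEQs from FNNs with the same activation that holds at constant error for all depths and all real weights. The main difficulty is that the lower bound must be uniform over weights of unlimited magnitude and precision.

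**Notations.** We write $\psi(t)=1/(1+e^{-t})$ for the sigmoid and $\sigma(t)=t\psi(t)$ for the SiLU. We set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(m+1)=2^{\operatorname{tow}(m)}$. The constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute. Vector norms are Euclidean, and $\mathbb D$ is the open unit disc in $\mathbb C$.

## 2 Related Works

**Theoretical Studies on DEQs.** Conditions for a unique equilibrium are given in [2, 3]. The closest work to ours is [4]. Liu et al. [5] identify the fixed-point maps of regular implicit operators with the locally Lipschitz maps. That is a statement about function spaces, with no lower bound on network size.

**Separations on Expressivity of Neural Networks.** Depth separations [6, 7] bound the depth of the weaker network. Lower bounds for arbitrary depth are known under sign restrictions on the weights [8], and from the degree of the network, as in the $\Omega(\log\log(1/\varepsilon))$ bound for rational networks in [9]. For sigmoid networks, Khovanskii's theorem [11] replaces the degree [12]. Its zero counts apply equally to DEQs, so they do not separate the two models by themselves. For benign targets, strong size lower bounds face barriers from circuit complexity [10]. Our target is far from benign.

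**Closed Forms and Transcendence.** The Lambert function is not elementary [13]. We need more: a curve contained in no elementary zero set, and a quantitative bound on how closely such zero sets can approach it. For the first we use Ax's theorem [14] and the predimension calculus of [15]. For the second we borrow three ideas:

- the passage from zero counts to growth bounds [16];
- the expansion of a degenerating circuit in a small parameter [20];
- domination by a single monomial, from the theory of amoebas [17] and complex cells [18].

The general effective theory of [19] gives primitive recursive bounds in terms of a format that includes the magnitude of the coefficients. We need a bound of fixed exponential height that is independent of the weights.

## 3 Preliminaries of DEQ

We use the vanilla DEQ of [4] with the SiLU in place of the ReLU:
$$\mathbf z=\sigma(\mathbf W\mathbf z+\mathbf U\mathbf x+\mathbf b),\qquad f(\mathbf x)=\mathbf A\mathbf z. \tag{1}$$
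Its width is the dimension of $\mathbf z$, and its weights are the entries of $\mathbf W,\mathbf U,\mathbf b,\mathbf A$. We call it *globally convergent* if, for each $\mathbf x\in[0,1]^2$, the iteration $\mathbf z\leftarrow\sigma(\mathbf W\mathbf z+\mathbf U\mathbf x+\mathbf b)$ converges to the same point from every initial state. This point is then the unique equilibrium.

**Definition 1.** An *explicit network* is a finite list of gates. Each gate is one of the following:

- an input;
- an affine combination of any number of earlier gates, with arbitrary real coefficients;
- a product of two earlier gates;
- $e^v$, $\log v$, or the threshold $\mathbf 1[v>0]$, for an earlier gate $v$.

The arguments of logarithms must be positive on the input domain. The last gate is the output.

Division is available through $1/v=v\,e^{-\log v^2}$, and so are real powers of positive numbers. A ReLU, sigmoid, tanh, softplus, ELU or SiLU neuron costs $O(1)$ gates. Skip connections, gating, softmax attention and layer normalization cost $O(1)$ gates per scalar operation.

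## 4 Separation on the Expressivity of DEQ

### 4.1 General Separation over Explicit Networks

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $m\ge1$ there exist a function $f:[0,1]^2\to[-2,2]$ and an absolutely continuous probability measure $\mu$ on $[0,1]^2$ such that:*

A. *$f$ is computed by a globally convergent SiLU-DEQ of width at most $Cm$ whose weights are integers in $[-C,C]$.*

B. *Every function $g$ computed by an explicit network with at most $\operatorname{tow}(m)$ gates satisfies*
$$\mu\big(|f-g|\ge 2/5\big)\ge 9/20 .$$

In particular, $\|f-g\|_{L^\infty}\ge2/5$ and $\|f-g\|_{L^1(\mu)}\ge1/6$. After enlarging $C$, the same holds for every SiLU-FNN with at most $\operatorname{tow}(m)$ neurons.

**Remark 1.** The choice of activation matters. A well-posed ReLU-DEQ of width $m$ is affine on each of at most $2^m$ polyhedra [4], so it equals a ReLU-FNN with $O(4^m)$ neurons [21]. A tower separation is therefore impossible for the ReLU. We do not decide whether a smaller superpolynomial separation holds there.

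**Remark 2.** Theorem 1 gives no advantage in running time. An unrolled solver that uses the operations of Definition 1 is itself an explicit network, so every such solver is slow on this DEQ.

### 4.2 Separation on Steep Edges

The function $h(t)=-\sigma(-t)=t/(1+e^t)$ decreases on $[3,\infty)$ and satisfies $4h(5)<0.14<h(3)$. For $x\in[5,6]$ we can therefore define $z_2,z_3,z_4\in(3,6)$ and $\gamma(x)\in(9,18)$ by
$$h(z_k)=k\,h(x)\quad(k=2,3,4),\qquad \gamma(x)=z_2+z_3+z_4. \tag{2}$$
We identify $[0,1]^2$ with $[5,6]\times[9,18]$ through $x=5+x_1$ and $y=9+9x_2$, and put $\eta=y-\gamma(x)$.

A function $f$ is a *$\delta$-edge* if $|f-\mathbf 1[\eta>0]|\le1/10$ wherever $|\eta|\ge\delta$. Let $\mu_\delta$ be the uniform distribution on $\{\delta\le|\eta|\le2\delta\}$.

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$.*

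A. *If $f$ is a measurable $\delta$-edge and $g$ is computed by an explicit network with at most $(\log\log(1/\delta))^c$ gates, then $\mu_\delta(|f-g|\ge2/5)\ge9/20$.*

B. *Some $\delta$-edge $f_\delta$ is computed by a globally convergent SiLU-DEQ of width $O(1)$ with real weights of magnitude $O(1)$.*

C. *An explicit network with $O(\log\log(1/\delta))$ gates approximates $f_\delta$ within $1/10$ on $[0,1]^2$.*

Thus no function of the width and the weight magnitudes of a DEQ bounds the size of an approximating explicit network. Theorem 1 shows that the gap remains non-elementary when the bits of the DEQ are counted, even though the competitor keeps its real weights for free.

### 4.3 Proof Sketch

On the DEQ side, a feedback loop of constant size inverts $h$. A second loop maps a number $a$ to a number of order $e^a$. Chaining $m$ copies of the second loop produces a gain of tower size from integer weights.

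The lower bound follows from the next statement.

**Proposition 1.** *Consider an explicit network with $N$ gates on $(5,6)\times(9,18)$. There is $\rho_*\ge2^{-2^{\operatorname{poly}(N)}}$ such that, for a set of $x\in(5,6)$ of measure at least $9/10$, every threshold gate is constant on the segment $\{x\}\times[\gamma(x)-\rho_*,\gamma(x)+\rho_*]$.*

Its proof has three parts.

First, no nonzero exp-log expression in $(x,y)$ vanishes on the curve $y=\gamma(x)$.

Second, we treat networks whose exponents vary little on a complex neighborhood. Such a network is controlled by a bounded number of Taylor coefficients, which are polynomials in the weights. Quantifier elimination then turns the first part into a numerical lower bound.

Third, we treat the remaining exponents as independent variables and expand the gates in Fourier series. If one term dominates, the second part applies to its coefficient. If two terms are comparable, the exponents nearly satisfy an integer linear relation, and we use it to remove one variable. This can happen at most $N$ times.

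## 5 Conclusions

With the SiLU activation, an equilibrium can be non-elementarily more compact than every exp-log network that approximates it to constant error, whatever the depth and weights of that network. The advantage comes from extremely steep edges along implicitly defined curves. We leave open the corresponding questions for targets of moderate steepness and for models found by training.

## A Proofs

### A.1 Inapproximability of Explicit Networks

We use four published results.

- **Ax [14].** If holomorphic germs $\xi_1,\dots,\xi_n$ in one variable are $\mathbb Q$-linearly independent modulo constants, and $n\ge1$, then $\mathbb C(\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.
- **Khovanskii [11, §1.4].** Consider $n$ real equations that are polynomials of degree at most 3 in $n$ real unknowns and in exponentials, sines and cosines of these unknowns. They have at most $2^{O(n^2)}$ nondegenerate solutions at which the arguments of the sines and cosines lie in $(-\pi/2,\pi/2)$.
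- **Quantifier elimination [22, Ch. 14].** Suppose a subset of $\mathbb R$ is defined by a formula with $v$ existentially quantified variables and integer polynomials of degree at most $D\ge2$ and bit size at most $\tau$. Then it has a quantifier-free description by integer polynomials of bit size $\tau D^{O(v)}$.
- **Remez [23].** If a real polynomial of degree $n$ is bounded by 1 on a fraction $\theta$ of $[-1,1]$, then it is bounded by $(4/\theta)^n$ on $[-1,1]$. Its coefficients are then bounded by $(12/\theta)^n$.

#### A.1.1 The Curve Has No Closed Form

The functions $u=h(x)$, $z_1=x$ and $z_2,z_3,z_4$ satisfy
$$z_k=ku\,(1+C_ke^{z_k}),\qquad k=1,\dots,4, \tag{3}$$
with $C_k=1$. Differentiation in $x$ eliminates the constants and gives a rational vector field:
$$z_1'=1,\qquad \frac{u'}{u}=\frac{1+ku-z_k}{z_k}\,z_k'\quad(k=1,\dots,4). \tag{4}$$
Every nearby trajectory of (4) satisfies (3) with constants $C_k$ near 1. Let $m_k$ be the maximum of $z/(k(1+C_ke^z))$ over $z>0$. When all $C_k=1$, the numbers $m_k=m_1/k$ are distinct.

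Fix a finite union $\mathcal K$ of closed boxes with rational corners that contains our trajectory for $x\in[5,6]$. Take it close enough to the trajectory that, at every $\kappa=(u,z_1,\dots,z_4)\in\mathcal K$, we have $u>0$, $z_k>1+ku$, and distinct $m_k$. The trajectory through $\kappa$ defines a plane curve $\Gamma_\kappa$ by $(x,y)=(z_1,z_2+z_3+z_4)$, with base point $(x_\kappa,y_\kappa)$.

Call holomorphic germs $\xi_1=x,\ \xi_2=y,\ \xi_3,\dots,\xi_n$ at $(x_\kappa,y_\kappa)$ a *chain* if, for each $j\ge3$, either $\xi_j$ or $e^{\xi_j}$ lies in $R_{j-1}$. Here $R_j=\mathbb C[\xi_l,e^{\pm\xi_l}:l\le j]$.

**Lemma 1.** *For every $\kappa\in\mathcal K$ and every chain, no nonzero element of $R_n$ vanishes identically on $\Gamma_\kappa$.*

*Proof.* As a function of $u$, each $z_k$ inverts the decreasing branch of $z/(k(1+C_ke^z))$. It is analytic on $(0,m_k)$, and its derivative is unbounded at $m_k$. Since the $m_k$ are distinct, the $z_k$ are linearly independent modulo constants.

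For a finite-dimensional $\mathbb Q$-space $V$ of germs on $\Gamma_\kappa$ modulo constants, let $\mathbb F(V)$ be the algebraic closure of $\mathbb C(\xi,e^\xi:\xi\in V)$. Put
$$d(V)=\operatorname{trdeg}_{\mathbb C}\mathbb F(V)-\dim V.$$
Ax's theorem gives $d(V)\ge1$ for $V\ne0$. Submodularity of transcendence degree gives $d(V+V')+d(V\cap V')\le d(V)+d(V')$.

Let $Z$ be spanned by $z_1,\dots,z_4$. By (3), $\mathbb F(Z)$ is the algebraic closure of $\mathbb C(u,z_1,\dots,z_4)$. These five functions are therefore algebraically independent, and $d(Z)=1$. It follows that
$$d(V\cap Z)\le d(V)\quad\text{for every }V. \tag{5}$$

Let $Y$ be spanned by $x$ and $y$. Then $\mathbb F(Y)$ is the algebraic closure of $\mathbb C(u,z_1,y,\Pi)$, where $\Pi=\prod_{k=2}^4(z_k-ku)$. Thus $d(Y)=2$.

Take $\zeta=\sum n_kz_k\in Z\setminus Y$, so that $n_2,n_3,n_4$ are not all equal. Put $a_k=1/(z_k-ku)$, and express $e^\zeta$ algebraically by (3). With respect to $(z_2,z_3,z_4)$, the gradients of $y,\Pi,\zeta,e^\zeta$ are proportional to
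$$(1,1,1),\quad(a_k),\quad(n_k),\quad(n_ka_k).$$
The first two vectors form a nonzero determinant with the third. They also do so with the fourth, as one sees by dividing column $k$ by $a_k$. Hence **both $\zeta$ and $e^\zeta$ are transcendental over $\mathbb F(Y)$**.

Let $V_j$ be spanned by the restrictions of $\xi_1,\dots,\xi_j$. We show by induction that $V_j\cap Z=Y$ and $d(V_j)=2$ for $j\ge2$. A step of the chain either leaves the space unchanged, or adds one to its dimension and at most one to the transcendence degree. So $d(V_j)\le2$.

Suppose $V_j\cap Z=Y+\mathbb Q\zeta$ with $\zeta\notin Y$. Then $V_j=V_{j-1}+\mathbb Q\zeta$, and one of $\zeta,e^\zeta$ lies in $\mathbb F(V_{j-1})$. By (5) and the transcendence just proved, $d(Y+\mathbb Q\zeta)=2$, and each of $\zeta,e^\zeta$ is algebraic over $\mathbb F(Y)$ extended by the other. Both therefore lie in $\mathbb F(V_{j-1})$. This gives $d(V_j)=1$, contradicting (5). Hence $V_j\cap Z=Y$, and (5) gives $d(V_j)=2$.

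Restriction to $\Gamma_\kappa$ is injective on $R_2$ because $d(Y)=2$. Assume it is injective on $R_{j-1}$.

- If $V_j\ne V_{j-1}$, the transcendence degree of the image grows by one, and that of $R_j$ grows by at most one.
- If $V_j=V_{j-1}$, there is an integer relation $n_j\xi_j=\sum_{l<j}n_l\xi_l+\text{const}$ on the curve, with $n_j>0$. This relation or its exponential equates two elements of $R_{j-1}$, so it holds in two variables. Then $R_j$ is algebraic over $R_{j-1}$.

In both cases the finitely generated domain $R_j$ and its image have the same transcendence degree, so the kernel is zero. □

#### A.1.2 Networks Whose Exponents Vary Little

By compactness, there are a power of two $\rho_0\le1/2$ and an integer $K\ge1$ with the following property. For each $\kappa\in\mathcal K$, the trajectory is holomorphic on $|x-x_\kappa|\le\rho_0$. On this disc $u$, $z_k$ and $1+ku-z_k$ do not vanish, $|\operatorname{Im}z_k|\le1$, and $|y'|\le K/2$. We also take $\rho_0$ smaller than the distance from $\gamma([5,6])$ to $\{9,18\}$.

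For $\rho\le\rho_0$ we use the coordinates $X=(x-x_\kappa)/\rho$ and $Y=(y-y_\kappa)/(K\rho)$. In them $\Gamma_\kappa$ is a graph $Y=\gamma_{\kappa,\rho}(X)$ with $|\gamma_{\kappa,\rho}(X)|\le|X|/2$. For $c\in[5,6]$ put
$$D(c,\rho)=\{(x,y)\in\mathbb C^2:|x-c|<\rho,\ |y-\gamma(c)|<K\rho\}.$$
Then $D(c',\rho')\subset D(c,\rho)$ whenever $|c'-c|+\rho'\le\rho$.

A list $f_1,\dots,f_n$ of holomorphic functions on a domain is *tame* if each entry is one of the following:

- a coordinate, an affine combination of earlier entries, or a product of two earlier entries;
- a function related to an earlier entry by $f_j=e^{f_l}$ or $e^{f_j}=f_l$, where the function in the exponent has an image of diameter at most 1.

The list is *real* if its affine coefficients are real and its entries are real at real points.

**Lemma 2.** *There is an integer $p=2^{O(n^2)}$ with the following property. Let $f$ be an entry of a tame list of length at most $10n$. Let $\varphi(\zeta)=\sum b_k\zeta^k$, $|\zeta|\le r\le1$, be its restriction to an affine disc, or to an arc $(\zeta,\gamma_{\kappa,\rho}(\zeta))$, inside the domain. Then*
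$$\max_{|\zeta|\le r/2}|\varphi|\le e^p\max_{|\zeta|\le r/4}|\varphi|,\qquad \max_{|\zeta|\le r/4}|\varphi|\le2\sum_{k\le2p}|b_k|(r/4)^k. \tag{6}$$

*Proof.* Assume $\varphi$ is not constant. Write the equation $\varphi(\zeta)=b$ as a system. It has one unknown for $\zeta$, one for each entry, and one for each exponent minus its value at $\zeta=0$. For an arc, add $u,z_1,\dots,z_4$, subject to (3) and $z_1=x_\kappa+\rho\zeta$.

Apart from the last equation $f=b$, the system is triangular with nonzero diagonal derivatives. So each simple root gives a nondegenerate solution. After separating real and imaginary parts, all trigonometric arguments have modulus at most 1. Khovanskii's theorem bounds the number of simple roots by some $p_0=2^{O(n^2)}$. All roots are simple except for finitely many $b$.

Normalize $\max_{|\zeta|\le r/4}|\varphi|=1$. By Jensen's formula, the mean of $\log|\varphi-b|$ on $|\zeta|=r$ exceeds its mean on $|\zeta|=r/4$ by at most $p_0\log4$. Averaging over $|b|=1$ bounds the mean of $\log^+|\varphi|$ on $|\zeta|=r$ by $p_0\log4$. The Poisson inequality gives $\log|\varphi|\le3p_0\log4$ on $|\zeta|\le r/2$. Take $p=5p_0$.

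By Cauchy's estimates, $\sum_{k>2p}|b_k|(r/4)^k\le e^p4^{-p}\le1/2$, which proves the second inequality. □

**Lemma 3.** *There is $E_0=2^{\operatorname{poly}(n)}$ with the following property. Let $f$ be an entry of a real tame list of length at most $n$ on $\mathbb D^2$, let $\kappa\in\mathcal K$, and let $\rho\le\rho_0$ be a power of two. Then some Taylor coefficient of order at most $2p$ of $f(X,\gamma_{\kappa,\rho}(X))$ has modulus at least $\rho^{E_0}\sup_{\frac12\mathbb D^2}|f|$.*

*Proof.* Assume $f\not\equiv0$. By inserting affine entries, rewrite the list so that every exponential or logarithm has the form $e^T$ or $\log(1+T)$, where $T$ is an earlier entry minus its value at the origin. Tameness gives $|T|\le2$ on $\mathbb D^2$. The new list, including the entries $T$ and $1+T$ and a final rescaling of $f$, has length at most $10n$.

Fix the shape of this list and let its affine coefficients $\vartheta\in\mathbb R^{O(n^2)}$ vary, keeping the definitions of $T$ and $1+T$. Every $\vartheta$ defines germs at the origin, and their Taylor coefficients are polynomials in $\vartheta$ over $\mathbb Q$. Let $\Theta$ be the semialgebraic set of $\vartheta$ such that, among the Taylor coefficients of order at most $2p$:

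- those of each $T$ have modulus at most 2;
- those of the output $f$ have sum of squares 1.

Apply (6) on lines through the origin. This shows that the given $f$, suitably rescaled, comes from a point of $\Theta$ and has modulus $2^{O(p)}$ on $\frac12\mathbb D^2$.

*A common domain.* Suppose the entries preceding some $e^T$ or $\log(1+T)$ are tame on $r\mathbb D^2$ for all $\vartheta\in\Theta$. By (6), $|T|\le4(2p+1)^2$ on $\frac r4\mathbb D^2$. Since $T(0)=0$, the Schwarz lemma gives $|T|\le1/4$ on a smaller bidisc that is independent of $\vartheta$. By induction, all these lists are tame on one bidisc, on which all $T$ and $f$ are uniformly bounded.

*Positivity.* Fix $\rho$. Let $\varepsilon(\vartheta,\kappa)$ be the sum of squares of the Taylor coefficients of order at most $2p$ of $f(X,\gamma_{\kappa,\rho}(X))$. By (4), this is a semialgebraic function on $\Theta\times\mathcal K$. We claim that its infimum is positive.

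Otherwise, there is a semialgebraic path $(\vartheta(t),\kappa(t))$ along which $\varepsilon\to0$ as $t\downarrow0$. After replacing $t$ by a power, its coordinates are convergent Laurent series, and $\kappa(t)\to\kappa_0\in\mathcal K$.

We show by induction that each entry is a power of $t$ times a holomorphic germ in $(X,Y,t)$, and that its Laurent coefficients in $t$ lie in the ring of a chain at $\kappa_0$. Affine combinations and products preserve this property. Each $T$ stays bounded as $t\downarrow0$, so it has no pole: $T=T_0+tT_1+\cdots$. The coefficients of $e^T$ are polynomials in $e^{T_0}$ and the $T_k$. Those of $\log(1+T)$ are polynomials in $\xi=\log(1+T_0)$, $e^{-\xi}$ and the $T_k$. So it suffices to append $T_0$ or $\xi$ to the chain.

The output is also bounded, so it tends to an element $f_0$ of the ring of a chain. The normalization gives $f_0\ne0$. Since $\varepsilon\to0$, inequality (6) on the arcs shows that $f_0$ vanishes on $\Gamma_{\kappa_0}$. This contradicts Lemma 1.

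*The numerical bound.* Truncated at order $2p$, each entry is obtained from earlier ones by a polynomial of degree at most $2p$ with denominators dividing $(2p)!$. The relevant Taylor coefficients therefore have degree and bit size $2^{\operatorname{poly}(n)}$ in $\vartheta$. By (4), the Taylor coefficients of $\gamma_{\kappa,\rho}$ up to order $2p$ are rational functions of $\kappa$ of degree $\operatorname{poly}(p)$ and bit size $\operatorname{poly}(p)\log(1/\rho)$.

Eliminate the $O(n^2)$ variables $(\vartheta,\kappa)$ from the description of the range of $\varepsilon$. Its infimum is then a positive root of a nonzero integer polynomial of bit size $2^{\operatorname{poly}(n)}\log(1/\rho)$. Cauchy's root bound makes it at least $\rho^{2^{\operatorname{poly}(n)}}$. Since $\rho\le1/2$, the factor $2^{O(p)}$ is absorbed into $E_0$. □

**Lemma 4.** *There is an integer $E=2^{\operatorname{poly}(n)}$ with the following property. Let $\rho\le\rho_0$ be a power of two, let $I\subset[5,6]$ be an interval of length $\rho/8$ with center $c$, and let $0<\theta\le1/2$. If $f$ is an entry of a real tame list of length at most $n$ on $D(c,\rho)$, then*
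$$|f(x,\gamma(x))|\ge(\theta\rho)^E\sup_{D(c,\rho/8)}|f|$$
*for all $x\in I$ outside a fraction $\theta$ of $I$.*

*Proof.* Let $r$ be the largest power of two not exceeding $\frac18(\theta/24)^{2p}(\rho/2)^{E_0}$. Divide $I$ into intervals of length $\rho r$, and let $c'$ be the center of one of them. Put $\Sigma=\sup_{D(c',\rho/4)}|f|$, and note that $D(c',\rho/4)\supset D(c,\rho/8)$.

Expand $f(x,\gamma(x))=\sum b_kX^k$ with $x=c'+\rho X/2$. Then $|b_k|\le2^k\Sigma$. Lemma 3 on $D(c',\rho/2)$ gives $|b_k|\ge(\rho/2)^{E_0}\Sigma$ for some $k\le2p$.

By the Remez inequality, the Taylor polynomial of degree $2p$ has modulus at least $(\theta r/12)^{2p}(\rho/2)^{E_0}\Sigma$ outside a fraction $\theta$ of $[-r,r]$. The remainder is at most $2(2r)^{2p+1}\Sigma$, which is at most half as large. □

#### A.1.3 Proof of Proposition 1

Take $p$ and $E$ from Lemmas 2 and 4 with $n=8N$. Let the network have $d\le N-2$ exponential gates. Index the coordinates of $\mathbb R^d$ by the positions of these gates in the network. For a gate $l$ with one argument, let $a(l)$ be the position of that argument.

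**Step 1: Flats.** Let $\Lambda\ge4N$ be a parameter, and put $H=2^{N+1}\Lambda^N$. A *flat of rank $r$* is an affine space
$$\mathcal A=\{\alpha_1=\dots=\alpha_r=0\}\subset\mathbb R^d,$$
where the affine functions $\alpha_l$ have linearly independent integer gradients $\nu_l$ with $\|\nu_l\|\le2^l\Lambda^N$. Thus $\sum\|\nu_l\|\le H$. Let $S$ be its direction space.

A coordinate is *bound* if on $\mathcal A$ it is an affine function of earlier coordinates, and *free* otherwise. The free coordinates parametrize $\mathcal A$. Let $\pi:\mathbb R^d\to\mathcal A$ be the projection that preserves them. Cramer's rule on the $r$ bound coordinates gives
$$\|\omega-\pi(\omega)\|\le G\max_l|\alpha_l(\omega)|,\qquad G=(NH)^N. \tag{7}$$

The *frequencies* of $\mathcal A$ are the orthogonal projections of the points of $\mathbb Z^d$ to $S$. They form the dual lattice of $S\cap\mathbb Z^d$. Subtracting integer combinations of the $\nu_l$ shows that a frequency $\chi$ has an integer preimage of norm at most $\|\chi\|+\sum\|\nu_l\|$. This has two consequences.

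- At most $(2t+2H+1)^N$ frequencies have norm at most $t$. In particular, at most $Q=(5H)^N$ have norm at most $\Lambda^N$.
- Suppose the gradient of an affine function on $\mathcal A$ is a nonzero frequency of norm at most $2\Lambda^N$. Then the function extends to an admissible $\alpha_{r+1}$, so its zero set is a flat of rank $r+1$.

**Step 2: Parameters.** Put $\Delta=\Lambda^{N+1}$ and $M=(2HG)^{N+1}\Delta$. Let $\theta$ be the largest power of two not exceeding $1/(128MN^2(2Q^2)^{N^2})$. For $0\le s<N^2$ define
$$\beta_s=(\theta\rho_s)^E,\qquad\rho_{s+1}=\beta_s^3.$$
We choose $\Lambda$ so that, for all flats and all $j<N$ and $s<N^2$,
$$\sum_{\|\chi\|>\Lambda^{j+1}}e^{p-\|\chi\|/(16\Lambda^j)}\le e^{-\sqrt\Lambda},\quad Qe^{-\Delta/2}\le e^{-\sqrt\Lambda},\quad 3e^{-\sqrt\Lambda}<\beta_s^2,\quad\frac{4M}{\beta_s}\le e^\Delta. \tag{8}$$
The sum is at most $e^{p-\Lambda/32}\Lambda^{\operatorname{poly}(N)}$. The logarithms of $Q$, $M$, $1/\beta_s$ and $1/\rho_{s+1}$ are at most $2^{\operatorname{poly}(N)}\log\Lambda$. These polynomials do not depend on $\Lambda$. Hence (8) holds for some $\Lambda=2^{\operatorname{poly}(N)}$, and then
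$$\rho_*:=\rho_{N^2}/2\ge2^{-2^{\operatorname{poly}(N)}}.$$

**Step 3: Configurations.** A *configuration of stage $j$* on a bidisc $D=D(c,\rho)$ consists of a flat $\mathcal A$, a convex relatively open set $\Omega\subset\mathcal A$, and holomorphic functions $F_1,\dots,F_j$ of $(x,y,w)\in D\times(\Omega+\mathrm iS)$.

These functions are real at real points and periodic in $w$ under $2\pi\mathrm i(S\cap\mathbb Z^d)$. Each $F_l$ depends only on $(x,y)$ and the free coordinates of index at most $l$. For an affine function $\alpha$ on $\mathcal A$, write it in the free coordinates, and let $\widehat\alpha$ be the result of replacing each free $w_l$ by $F_{a(l)}$. The functions must have the following forms.

1. An input, affine or product gate is computed as in the network.
2. For an exponential gate with a free coordinate, $F_l=e^{w_l}$.
3. For an exponential gate with a bound coordinate, $F_l=\exp(w_l+F_{a(l)}-\widehat{w_l})$, and the image of $F_{a(l)}-\widehat{w_l}$ has diameter at most $1/4$.
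4. For a logarithm, $F_{a(l)}=b\,e^{\langle\chi,w\rangle}(1+T)$ and $F_l=\log b+\widehat{\langle\chi,\cdot\rangle}+\log(1+T)$. Here $b>0$, $|T|\le1/4$, and $\chi$ is a frequency with $\|\chi\|\le\Lambda^l$ that involves only free coordinates before $l$.
5. For a threshold, $F_{a(l)}$ is identically zero or nowhere zero, and $F_l$ is the constant value of $\mathbf 1[F_{a(l)}>0]$ at real points.

At stage 0 we take $\Omega=\mathcal A$.

Let $F$ be a real affine combination of $F_1,\dots,F_j$, with $j<N$. The forms above give two facts.

- For fixed $v\in\Omega$, the function $F(\cdot,\cdot,v)$ belongs to a real tame list of length at most $8N$ on $D$.
- Fix $(x,y)$ and a unit vector $\mathbf e\in S$. On any disc $w_0+\zeta\mathbf e$, $|\zeta|\le1/(4\Lambda^j)$, inside the domain, $F$ belongs to a tame list of that length.

Expand $F=\sum_\chi c_\chi(x,y)e^{\langle\chi,w\rangle}$ over the frequencies. Write $\|\cdot\|_*$ for the supremum on $D(c,\rho/8)$. For $c_\chi\not\equiv0$ put
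$$\lambda_\chi(v)=\langle\chi,v\rangle+\log\|c_\chi\|_*.$$
By Cauchy's estimates, $\sum e^{\lambda_\chi}$ converges locally uniformly on $\Omega$. Call such a $\chi$ *low* if $\|\chi\|\le\Lambda^{j+1}$. If the closed unit ball of $\mathcal A$ around $v$ lies in $\Omega$, then
$$\sum_{\chi\text{ not low}}e^{\lambda_\chi(v)}\le e^{-\sqrt\Lambda}\sum_\chi e^{\lambda_\chi(v)}. \tag{9}$$

To prove this, fix $(x,y)\in D(c,\rho/8)$ with $F(x,y,\cdot)\not\equiv0$. The function $\phi(v)=\log\sup_{v+\mathrm iS}|F|$ is convex by the three-lines theorem. Put $t_0=1/(16\Lambda^j)$ and $\phi_1=\max_{|t|\le t_0}\phi(v+t\mathbf e)$. By (6), $\phi(v\pm2t_0\mathbf e)\le\phi_1+p$. The maximum $\phi_1$ is attained at an endpoint, so convexity gives $2\phi_1\le\phi(v)+\phi_1+p$.

Now take $\mathbf e=\chi/\|\chi\|$. Cauchy's estimate at $v+t_0\mathbf e$ yields
$$|c_\chi(x,y)|e^{\langle\chi,v\rangle}\le e^{p-t_0\|\chi\|}e^{\phi(v)}\le e^{p-t_0\|\chi\|}\sum_{\chi'}e^{\lambda_{\chi'}(v)}.$$
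Taking the supremum over $(x,y)$ and using (8) proves (9).

**Step 4: Successors.** At level $s=0,\dots,N^2$, divide $[5,6]$ into dyadic intervals of length $\rho_s/8$. An interval with center $c$ carries the bidisc $D(c,\rho_s)$. We discard some intervals and attach at most $(2Q^2)^s$ configurations to each remaining one. At level 0, attach the configuration of stage 0 with $\mathcal A=\mathbb R^d$.

Each configuration of stage $j$ has successors on the subintervals of the next level. If $j=N$, we restrict it to the smaller bidisc. If gate $l=j+1$ has form 1 or 2, we also append $F_l$.

Otherwise, examine $F=F_{a(l)}-\widehat{w_l}$ for form 3, or $F=F_{a(l)}$ for forms 4 and 5. If $F\equiv0$, append $F_l$ for forms 3 and 5, and create no successor for form 4. If $F\not\equiv0$, there are two kinds of successors. Write $\beta=\beta_s$.

*Restarts.* The *tests* are the functions $\lambda_\chi-\lambda_{\chi'}$ for distinct low $\chi,\chi'$, and the functions $\lambda_\chi$ for low $\chi\ne0$. There are at most $Q^2$ tests. The zero set of each is a flat of the next rank. Attach its configuration of stage 0.

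*Extensions.* For each low $\chi$, consider the convex open set
$$\Omega_\chi=\Big\{v\in\Omega:\sum_{\chi'\ne\chi}e^{\lambda_{\chi'}(v)-\lambda_\chi(v)}<\beta^2\Big\}.$$
If it is nonempty, choose $v_\chi$ in it and put $f_\chi=F(\cdot,\cdot,v_\chi)e^{-\langle\chi,v_\chi\rangle}$.

All configurations of the parent interval together give at most $(2Q^2)^{N^2}$ such functions. Keep a subinterval only if it contains a point $x^*$ at which all of them satisfy
$$|f_\chi(x^*,\gamma(x^*))|\ge\beta\|f_\chi\|_*.$$
By Lemma 4 and the choice of $\theta$, this discards at most a fraction $1/(10N^2)$ of the parent interval.

On a kept subinterval put $b=f_\chi(x^*,\gamma(x^*))\in\mathbb R$. Its bidisc $D'$ lies in $D(c,3\rho_s/32)$. Cauchy's estimates give
$$|f_\chi-b|\le128(\rho_{s+1}/\rho_s)\|f_\chi\|_*\le\beta^2\|f_\chi\|_*\quad\text{on }D'.$$
For $w\in\Omega_\chi+\mathrm iS$, both $Fe^{-\langle\chi,w\rangle}$ and $f_\chi$ are within $\beta^2\|c_\chi\|_*$ of $c_\chi$. Hence, on $D'\times(\Omega_\chi+\mathrm iS)$,
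$$F=b\,e^{\langle\chi,w\rangle}(1+T),\qquad|T|\le4\beta,\qquad|b|\ge\beta\|c_\chi\|_*/2. \tag{10}$$
Replace $\Omega$ by $\Omega_\chi$ and append $F_l$ in the following cases:

- form 5, always;
- form 4, if $b>0$;
- form 3, if $\chi=0$ and $|b|\le2M$, in which case $|F-b|\le8M\beta\le1/8$;
- form 3, if $\chi\ne0$, after intersecting $\Omega_\chi$ with $\{\lambda_\chi<-4\}$, where $|F|\le1/8$.

A frequency of $F$ involves only coordinates on which $F$ depends, so all requirements of Step 3 hold. Each configuration has at most $2Q^2$ successors on a subinterval. The intervals remaining at level $N^2$ have total length at least $9/10$.

**Step 5: Following an input.** Fix a real input $(x,y)$ in the bidisc of a remaining interval of level $N^2$. Let $\omega\in\mathbb R^d$ be the actual arguments of the exponential gates at this input. We choose successors along the nested intervals so that, at rank $r$ and stage $j$, the point $w=\pi(\omega)$ has three properties:

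- $|\alpha_l(\omega)|\le(2HG)^r\Delta$ for $l\le r$, and hence $\|\omega-w\|\le M$ by (7);
- the open ball of radius $N+1-j$ around $w$ in $\mathcal A$ lies in $\Omega$;
- $F_1,\dots,F_j$ take the actual gate values at $(x,y,w)$.

These hold initially. Only the steps that examine some $F\not\equiv0$ need an argument. Note that $F\not\equiv0$ for a logarithm, since its actual argument is positive.

Suppose some test has modulus at most $\Delta$ at $w$. Take the corresponding restart. By (7), its new equation satisfies
$$|\alpha_{r+1}(\omega)|\le\Delta+H\|\omega-w\|\le(2HG)^{r+1}\Delta.$$

Suppose instead that all tests exceed $\Delta$ in modulus at $w$. Let $\chi$ maximize $\lambda_\chi(w)$ among the low frequencies, which exist by (9). On the ball of radius $N-j$ around $w$, each test changes by at most $2N\Lambda^N\le\Delta/2$. By (8) and (9), all other terms together are at most $3e^{-\sqrt\Lambda}e^{\lambda_\chi}$ on this ball. So the ball lies in $\Omega_\chi$, and (10) applies. We check that the extension exists.

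- For form 5 there is no further condition.
- For form 4, the actual argument is positive, so $b>0$.
- For form 3, we have $|F(x,y,w)|=|\omega_l-w_l|\le M$. If $\chi=0$, then $|b|\le2M$. If $\chi\ne0$, then (10) and (8) give $\lambda_\chi(w)\le\log(4M/\beta)\le\Delta$. Since $\lambda_\chi$ is a test, it follows that $\lambda_\chi(w)<-\Delta$. Thus $\lambda_\chi<-4$ on the whole ball.

At $(x,y,w)$ we have $\widehat\alpha=\alpha(w)$ for each affine function used, so the appended function takes the actual gate value.

Each flat uses at most $N$ levels, and at most $d+1\le N$ flats occur. We therefore reach stage $N$ by level $N^2$.

Now let $(x',y')$ be a real input near $(x,y)$. Define $w'\in\mathcal A$ by solving $w'_l=F_{a(l)}(x',y',w')$ for the free coordinates in increasing order. The system is triangular, so $w'$ depends continuously on the input and stays in $\Omega$. At $(x',y',w')$ we again have $\widehat\alpha=\alpha(w')$. Forms 1 to 5 then show that the values $F_l(x',y',w')$ obey every gate rule, so they are the actual gate values. The functions in form 5 are constants. Hence every threshold gate is constant near $(x,y)$.

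For $x$ in a remaining interval, the segment $\{x\}\times[\gamma(x)-\rho_*,\gamma(x)+\rho_*]$ lies in the bidisc of that interval. The threshold gates are locally constant on this segment, and hence constant. □

### A.2 Approximability of DEQs

We build the DEQ from modules, each of which reads only itself and earlier modules. A *signal* is an affine combination of neurons and inputs. The identity $t=\sigma(t)-\sigma(-t)$ carries a signal through a layer with two neurons. We store the output of each module in two fresh neurons in this way, so that weights do not accumulate.

**Lemma 5.** *Let $G(v,a)$ be computed by a SiLU-FNN, and let $J$ be an open interval. Suppose that for each $a\in J$ the map $v\mapsto v+G(v,a)$ is nondecreasing, and that $G(\cdot,a)$ is positive to the left and negative to the right of a point $v^*(a)$. Suppose also that a globally convergent DEQ has a signal whose equilibrium value $a$ always lies in $J$.*

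*Then one can add a module that preserves global convergence and has a signal with equilibrium value $v^*(a)$. The module is a layered network for $v+G(v,a)$ whose output is fed back as $v$.*

*Proof.* Let the module have $\ell$ layers, and let $v^k,a^k$ be the two signals at iteration $k$. Then
$$v^{k+\ell}=v^k+G(v^k,a^k),\qquad a^k\to a.$$
Fix $\varepsilon>0$ and put $I=[v^*(a)-\varepsilon,v^*(a)+\varepsilon]$. For large $k$, the function $G(\cdot,a^k)$ is positive at and to the left of the left endpoint of $I$. It is negative at and to the right of the right endpoint.

By monotonicity, the update maps $I$ into itself and cannot carry a point across $I$. Consider one residue class of $k$ modulo $\ell$. If its late terms never entered $I$, they would converge monotonically to a zero of $G(\cdot,a)$ other than $v^*(a)$, which is impossible. So $v^k\to v^*(a)$, and all neurons of the module converge to limits independent of the initial state. □

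We use the following elementary estimates.

- $|\sigma'|\le2$. On $(-\infty,0]$ the function $\sigma$ takes values in $(-1/2,0]$, and on $[0,\infty)$ it increases to infinity.
- For $t\ge5/2$, $(\log h)'(t)=1/t-\psi(t)\in[-1,-1/2]$. Also $h(5/2)<1/5$ and $h(3)<1/7$.
- The function $q(u)=\sigma(u)+\sigma(-u)=u\tanh(u/2)$ satisfies $uq'(u)/q(u)=1+u/\sinh u\in[2-u,2]$ and $0<q'(u)\le1$ for $0<u\le1$.
- If $|v|\ge5$, then $\sigma(v+1)-\sigma(v)$ is within $1/10$ of $\mathbf 1[v>0]$. This follows from $|\sigma'(t)-\mathbf 1[t>0]|\le(1+|t|)e^{-|t|}$.

**Lemma 6.** *Modules of constant size with bounded integer weights compute the following functions and preserve global convergence:*

A. *the solution $t>3$ of $h(t)=a$, for $0<a<0.14$;*

B. *a function $B$ on $(3,\infty)$ with $B(a)\ge2e^a$ and $B'(a)\ge e^a/5$.*

*Proof.* For A, take $G(v,a)=h(3+\sigma(v))-a$. It is positive for $v\le0$, decreases to $-a$ on $[0,\infty)$, and satisfies $|\partial_vG|\le2/5$. Apply Lemma 5 and output $3+\sigma(v)$.

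For B, put $b=a+1+\sigma(v)>a$ and
$$G(v,a)=h(2b-a)-q(h(b)).$$
Then $|\partial_vG|\le2(2/7+1/7)<1$. The sign of $G$ is that of $1-R$, where
$$R=\frac{q(h(b))}{h(2b-a)}=e^{-a}\cdot\frac{b^2}{2(2b-a)}\cdot\frac{\psi(b)^2}{\psi(2b-a)}\cdot\frac{\tanh(h(b)/2)}{h(b)/2}.$$
Each of the three fractions has a positive derivative in $b$ for $b>a$. For the middle one, the logarithmic derivative is $2\psi(-b)-2\psi(a-2b)>0$. The last two fractions tend to 1. Hence $R$ increases to infinity, and $R\le be^{-a}/2$.

In particular, $R<1$ for $v\le0$. Lemma 5 applies, and the equilibrium value $B(a)$ of $b$ satisfies $B(a)\ge2e^a$. Moreover,
$$\partial_a\log R=(\log h)'(2b-a)\le-\tfrac12.$$
Using $h(b)\le1/b$ and $1-\psi(b)\le1/b$, we also have
$$0<\partial_b\log R\le2-(2-1/b)(1-2/b)\le5/b.$$
Implicit differentiation gives $B'\ge B/10\ge e^a/5$. □

### A.3 Proofs of the Theorems

*Proof of Theorem 2.* **A.** Add $O(1)$ gates to change to the coordinates $(x,y)$ and to compute $\mathbf 1[g>1/2]$. If $c$ and $\delta_0$ are small enough, Proposition 1 holds with $\rho_*\ge2\delta$.

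Under $\mu_\delta$, the coordinate $x$ is uniform, and given $x$, the two sides of the curve have equal probability. For a fraction at least $9/10$ of the values of $x$, the predicate $g>1/2$ is constant across both sides. On one side $f\ge9/10$, and on the other $f\le1/10$. So $|f-g|\ge2/5$ on an entire side, which gives probability at least $9/20$.

**B.** Three copies of Lemma 6A compute $z_2,z_3,z_4$, and hence $\eta$. Lemma 5 with $G(v,\eta)=5\eta-\delta v$ gives the signal $v=5\eta/\delta$ with bounded weights. Then $f_\delta=\sigma(v+1)-\sigma(v)$ is a $\delta$-edge.

**C.** The derivative $h'$ is bounded away from zero near $[3,6]$. A piecewise constant function of $x$ with $O(1)$ pieces therefore gives starting points from which Newton's method for (2) converges quadratically, uniformly in $x$. Each step costs $O(1)$ gates. After $O(\log\log(1/\delta))$ steps, $\eta$ is known within $\delta/200$. Since $\sigma(v+1)-\sigma(v)$ is 4-Lipschitz, this gives $f_\delta$ within $1/10$. □

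*Proof of Theorem 1.* Let $k=m+k_0$, where $k_0\ge2$ is an absolute constant chosen below. Use Lemma 6B to compute $A_0=4$ and $A_{j+1}=B(A_j)$ for $j<k$. Then $A_j\ge\operatorname{tow}(j)$ and $A_k\ge100$.

Compute $\eta\in(-9,9)$ with three copies of Lemma 6A. Two more copies of Lemma 6B give
$$v=B(A_k+\eta)-B(A_k),\qquad f=\sigma(v+1)-\sigma(v).$$
This DEQ is globally convergent, has width $O(m)$ and bounded integer weights, and satisfies $|f|\le2$.

The signal $v$ has the sign of $\eta$, and $|v|\ge|\eta|e^{A_k-9}/5$. Thus $f$ is a $\delta$-edge for $\delta=e^{-A_k/2}$. We have $\log\log(1/\delta)\ge A_{k-1}\ge e^{A_{k-2}}$. If $k_0$ is large enough, then $\delta\le\delta_0$ and
$$(\log\log(1/\delta))^c\ge A_{k-2}\ge\operatorname{tow}(m).$$
Theorem 2A with $\mu=\mu_\delta$ completes the proof. □
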